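\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rwc}{\rho_{\mathrm{wc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Stability Region and Convergence Rate of the Single-loop Algorithm for Bilevel Optimization via a Sharp Small-gain Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Pu, Chen and Wu proved that the single-loop implicit-gradient algorithm converges linearly on strongly-convex-strongly-convex (SC-SC) bilevel problems when its step sizes are small and $\alpha=\mathcal O(\beta^2)$. We replace this sufficient condition by exact statements, under weaker assumptions. Let $\mu_f,\mu_g$ be the strong convexity moduli, $C$ the constant coupling the two levels, and $\kappa$ the lower-level condition number. For step sizes up to roughly the inverse smoothness constants, the algorithm converges on every problem if and only if
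\[
\alpha C<\alpha\mu_f\sqrt{1-\beta\mu_g}+\beta\mu_g\sqrt{1-\alpha\mu_f}.
\]
We also find the exact worst-case rate on a region containing all step sizes of the earlier theorem. With the best constant step sizes, the coupling term of the iteration complexity falls from order $\kappa^4C^2/\mu_f^2$ to $\kappa C/\mu_f$, with an asymptotically sharp constant. The proof computes the exact gain of a cascade of two nonlinear gradient iterations. Its main tool is a frequency-dependent bound on the error with which gradient descent tracks a parametrized minimizer.
\end{abstract}

\section{Introduction}
Hyperparameter selection, meta-learning and incentive design all optimize one objective over the solutions of another. Such tasks are modeled by the bilevel problem
\begin{equation}\label{eq:problem}
\begin{aligned}
\text{minimize}_{\omega}\quad & f(\omega,v) &&\textit{(upper level)}\\
\text{s.t.}\quad & v\in\mathop{\arg\min}_{v'}g(\omega,v') &&\textit{(lower level)},
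\end{aligned}
\end{equation}
with $\omega\in\mathbb R^m$ and $v\in\mathbb R^n$. We study the SC-SC case, in which $g(\omega,\cdot)$ and the reduced upper-level objective are strongly convex.

\begin{table}[t]
\centering\small
\caption{Global guarantees for the single-loop algorithm \eqref{eq:alg}. Here $Q=C/\mu_f$, and $T=1/(1-\rho)$ is the time constant of the best certified rate $\rho$. The constants are defined in Section~\ref{sec:assumptions}.}
\label{tab:rates}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Result & Lower step $\beta$ & Coupling condition & Conclusion\\\hline
\citet{li2024} & $<\mu_g/(8L_g^2)$ & $\alpha=\mathcal O(\beta^2)$ & $T=\mathcal O(H_\omega^2/\mu_f^2+\kappa^2+\kappa^4Q^2)$\\\hline
Theorem~\ref{thm:rate} & $\le2/(L_g+\mu_g)$ & $\alpha=\mathcal O(\beta)$ & exact worst-case rate\\
Theorem~\ref{thm:region} & $\le1/(L_g+7\mu_g)$ & \eqref{eq:region} & exact stability region\\
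Corollary~\ref{cor:best} & any & any & $T=\Theta(H_\omega/\mu_f+\kappa+\kappa Q)$\\\hline
\end{tabular}
\end{table}

Double-loop algorithms solve the lower level accurately before each upper-level step \citep{ghadimi2018,arbel2021}. With momentum in both loops, they need $\tilde{\mathcal O}(\sqrt{\kappa L_f/\mu_f})$ oracle calls on SC-SC problems \citep{ji2023}. Oracle lower bounds appear in that paper and in \citet{chen2026}.

Single-loop algorithms take one step on each level per iteration. \citet{hong2023} and \citet{chen2022} proved sublinear rates for stochastic versions. Linear rates were obtained by \citet{dagreou2022} for finite sums under a Polyak--\L ojasiewicz condition, and locally by \citet{suonpera2022}. The closest work to ours is \citet{li2024}, whose Theorem~3 gives a global linear rate through a small-gain argument. For nonconvex upper levels, the condition-number factor of related single-loop methods has been reduced from $\kappa^6$ \citep{ji2022} to $\kappa^5$ \citep{zhou2026} and $\kappa^4$ \citep{ying2026}. In the normalization of those papers $C=\mathcal O(\kappa^3)$, so the last exponent agrees with our term $\kappa C$. These convergence theorems give sufficient conditions and upper bounds. They do not locate the step sizes at which convergence fails, or identify the true rate. For gradient descent-ascent, \citet{li2022} found the order of the step-size ratio needed for local convergence, and \citet{zamani2022} gave a bound that is exact for one iteration on a class of problems.

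We keep the feedback viewpoint of \citet{li2024}, which builds on \citet{lessard2016}, \citet{boczar2015} and \citet{hu2017}, but cut the loop at a different place. Both gradient iterations go into the plant, and only the error of the approximated gradient is fed back. For the upper level we use the weighted off-by-one constraint of \citet{lessard2016}. For the lower level we prove a new inequality. Its proof sums convexity inequalities over all pairs of times, an idea from \citet{zames1968}; see \citet{freeman2018} for exponential weights. \citet{jakob2025} use related constraints for time-varying objectives to bound regret by semidefinite programming.

\textbf{Main contributions}: First, Theorem~\ref{thm:rate} gives the worst-case rate in closed form on a region containing every step-size pair allowed by \citet{li2024}. Second, Theorem~\ref{thm:region} gives a necessary and sufficient condition for global convergence. When $C\ge7\mu_f$, it also gives the exact rate up to the stability boundary, apart from a narrow window in which $1-\rho^2$ is determined to relative error $1/32$. Wherever our results are exact, a quadratic problem with $m=n=2$ is a worst case for the whole nonlinear class. Third, Corollary~\ref{cor:best} determines, up to a constant factor, the best time constant over all constant step sizes. Table~\ref{tab:rates} summarizes the comparison. Our lower bounds concern algorithm \eqref{eq:alg}; accelerated methods can be faster.

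\textbf{Notation}: We write $|\cdot|$ for the Euclidean norm and the complex modulus. For $\rho\in(0,1)$, let $\ell_\rho$ be the Hilbert space of two-sided vector sequences with inner product $\ip{x}{y}=\sum_{k\in\mathbb Z}\rho^{-2k}x_k^\top y_k$ and norm $\|\cdot\|$. The shift is $(zx)_k=x_{k+1}$, so $\|zx\|=\rho\|x\|$. Its adjoint is $(\bar zx)_k=\rho^2x_{k-1}$. Under the transform $\hat x(z)=\sum_kx_kz^{-k}$, these operators become multiplication by $z$ and $\bar z$ on the circle $|z|=\rho$. We identify a function on this circle with its multiplication operator. By Parseval's identity, quadratic inequalities between signals may be checked pointwise on the circle.

\section{Preliminary}
\subsection{The Single-loop Algorithm}
Let $f$ be continuously differentiable and $g$ twice continuously differentiable. Denote the minimizer of $g(\omega,\cdot)$ by $v_*(\omega)$, and put $f_*(\omega)=f(\omega,v_*(\omega))$. The approximated gradient
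\[
\tilde\nabla f(\omega,v)=\nabla_\omega f(\omega,v)-\nabla^2_{\omega v}g(\omega,v)[\nabla^2_{vv}g(\omega,v)]^{-1}\nabla_vf(\omega,v)
\]
satisfies $\tilde\nabla f(\omega,v_*(\omega))=\nabla f_*(\omega)$ by implicit differentiation. With step sizes $\alpha,\beta>0$, the algorithm is
\begin{equation}\label{eq:alg}
\omega_{k+1}=\omega_k-\alpha\tilde\nabla f(\omega_k,v_k),\qquad
v_{k+1}=v_k-\beta\nabla_vg(\omega_k,v_k).
\end{equation}

\subsection{Assumptions}\label{sec:assumptions}
All constants below are positive. A function is $\mu$-strongly convex if it remains convex after subtracting $\frac\mu2|\cdot|^2$, and $L$-smooth if its gradient is $L$-Lipschitz.

\begin{assumption}\label{as:lower}
For every $\omega$, the function $g(\omega,\cdot)$ is $\mu_g$-strongly convex and $L_g$-smooth.
\end{assumption}
\begin{assumption}\label{as:upper}
The function $f_*$ is $\mu_f$-strongly convex and $L_f$-smooth, and for all $\omega,v$,
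\[
|\tilde\nabla f(\omega,v)-\nabla f_*(\omega)|\le H_v|v-v_*(\omega)|.
\]
\end{assumption}
\begin{assumption}\label{as:cross}
The spectral norm of $\nabla^2_{\omega v}g(\omega,v)$ is at most $H$ for all $\omega,v$.
\end{assumption}

Let $\mathcal P$ be the class of problems, in all dimensions, that satisfy these assumptions with given constants. We abbreviate
\begin{gather*}
\kappa=L_g/\mu_g,\qquad J=H/\mu_g,\qquad C=H_vJ,\qquad Q=C/\mu_f,\\
a=\alpha\mu_f,\qquad b=\beta\mu_g,\qquad c=\alpha C,\qquad p=1-a,\qquad q=1-b.
\end{gather*}
After a translation, $f_*$ is minimized at $0$ and $v_*(0)=0$.

We use two standard facts \citep[Section~2.1]{nesterov2004}. A gradient step of size $\tau\le2/(L+\mu)$ on a $\mu$-strongly convex, $L$-smooth function is a $(1-\tau\mu)$-Lipschitz map. Also, a convex $\lambda$-smooth function $\psi$ satisfies
\begin{equation}\label{eq:interp}
\psi(x')\ge\psi(x)+\nabla\psi(x)^\top(x'-x)+\tfrac1{2\lambda}|\nabla\psi(x')-\nabla\psi(x)|^2 .
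\end{equation}

The curvature of the lower level in excess of $\mu_g$ is recorded by
\[
\psi_\omega(v)=\frac{g(\omega,v)-g(\omega,v_*(\omega))}{\mu_g}-\frac12|v-v_*(\omega)|^2 .
\]
This function is convex, nonnegative and $(\kappa-1)$-smooth, and it vanishes at $v_*(\omega)$. The next lemma sharpens the familiar fact that $v_*$ is $J$-Lipschitz: excess curvature restricts the motion of the minimizer.

\begin{lemma}\label{lem:pair}
For $y=v_*(\omega)$ and $y'=v_*(\omega')$, we have
$|y-y'|^2+2\psi_\omega(y')+2\psi_{\omega'}(y)\le J^2|\omega-\omega'|^2$.
\end{lemma}
\begin{proof}
By Assumption~\ref{as:cross}, $(g(\omega,\cdot)-g(\omega',\cdot))/\mu_g$ is $J|\omega-\omega'|$-Lipschitz. Comparing its values at $y'$ and $y$ gives
\[
\psi_\omega(y')+\psi_{\omega'}(y)+|y-y'|^2\le J|\omega-\omega'|\,|y-y'|\le\tfrac12J^2|\omega-\omega'|^2+\tfrac12|y-y'|^2 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:class}
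\citet{li2024} assume that $\tilde\nabla f$ is $H_\omega$-Lipschitz in $\omega$ and $H_v$-Lipschitz in $v$, in place of the smoothness and error bound in Assumption~\ref{as:upper}. Call the resulting class $\mathcal P_0$, with the bound in Assumption~\ref{as:cross} read as non-strict. By Lemma~\ref{lem:pair}, $\mathcal P_0\subseteq\mathcal P$ with $L_f=H_\omega+C$. All our convergence guarantees therefore hold in their setting.
\end{remark}

\section{Main Results}
Section~\ref{sec:system} reduces convergence to a gain estimate and shows what quadratic problems rule out. Section~\ref{sec:gain} proves matching gain estimates for the nonlinear class. The theorems follow in Section~\ref{sec:together}.

\subsection{The Dynamical System}\label{sec:system}
\begin{definition}[Worst-case rate]
Let $\Delta_k=J|\omega_k|+|v_k|$. The worst-case rate $\rwc$ is the infimum of all $\rho>0$ for which there is a constant $G$ such that $\Delta_k\le G\rho^k\Delta_0$ for every problem in $\mathcal P$, every trajectory of \eqref{eq:alg} and every $k\ge0$.
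\end{definition}

Define a nonlinear plant $P$ with input $d$ and output $e$ by
\begin{equation}\label{eq:plant}
\omega_{k+1}=\omega_k-\alpha\nabla f_*(\omega_k)+d_k,\quad
v_{k+1}=v_k-\beta\nabla_vg(\omega_k,v_k),\quad
e_k=v_k-v_*(\omega_k).
\end{equation}
Algorithm \eqref{eq:alg} closes the loop through $d_k=\alpha(\nabla f_*(\omega_k)-\tilde\nabla f(\omega_k,v_k))$, and then $J|d_k|\le c|e_k|$. All gain estimates are made under the condition
\begin{equation}\label{eq:standing}
\alpha\le\frac2{L_f+\mu_f},\qquad\beta\le\frac2{L_g+\mu_g},\qquad\max\{p,q\}<\rho<1 .
\end{equation}
Contractivity of the gradient steps and Lemma~\ref{lem:pair} then give
\begin{equation}\label{eq:contract}
|\omega_{k+1}|\le p|\omega_k|+|d_k|,\qquad|e_{k+1}|\le q|e_k|+J|\omega_{k+1}-\omega_k| .
\end{equation}
A \emph{response} of $P$ is a solution of \eqref{eq:plant} on $\mathbb Z$ that has a finitely supported input and vanishes for all sufficiently negative $k$. By \eqref{eq:contract}, its signals lie in $\ell_\rho$. The following version of the small-gain theorem keeps track of the initial state.

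\begin{lemma}\label{lem:smallgain}
Assume \eqref{eq:standing}. Suppose that $\theta>c$ and that every response satisfies $\theta\|e\|\le J\|d\|$. Then every trajectory of \eqref{eq:alg} satisfies $\Delta_k\le G\rho^k\Delta_0$, where
\[
G=2+\frac1{\theta-c}\Big(1+\frac{2c}{\rho-p}\Big)\Big(1+\frac\theta{\rho-q}\Big).
\]
\end{lemma}
\begin{proof}
Fix a trajectory and $\bar k\ge0$, and put $S^2=\sum_{k=0}^{\bar k}\rho^{-2k}|e_k|^2$. Apply to $P$ the input equal to $\omega_0$ at time $-1$, to $d_k$ for $0\le k\le\bar k$, and to zero otherwise. For $0\le k\le\bar k$, this response has upper state $\omega_k$. Its lower state is $0$ at time $0$, so its output is within $q^k|v_0|$ of $e_k$. Since $\sum_{k\ge0}(q/\rho)^{2k}\le(\rho-q)^{-2}$, we get
\[
\theta S\le J|\omega_0|+cS+\theta|v_0|/(\rho-q).
\]
Hence $|e_k|\le\rho^k\bar S$ for all $k$, where $\bar S=\Delta_0(1+\theta/(\rho-q))/(\theta-c)$. Now \eqref{eq:contract} gives $J|\omega_k|\le\rho^k(\Delta_0+c\bar S/(\rho-p))$. The claim follows from $\Delta_k\le2J|\omega_k|+|e_k|$.
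\end{proof}

The candidate for the worst-case rate is
\begin{equation}\label{eq:rhostar}
\rho_\star=\max_{z\in Z}|z|,\qquad Z=\{z\in\mathbb C:\ |z-p|\,|z-q|\le c|z-1|\}.
\end{equation}
The set $Z$ is compact. It contains $p$, $q$ and both roots of $(z-p)(z-q)=c(z-1)$, whose product is $pq+c$. It also contains $1-\gamma_1$, where
\begin{equation}\label{eq:gamma1}
\gamma_1=\tfrac12\Big(a+b+c-\sqrt{(a+b+c)^2-4ab}\Big)\in(0,\min\{a,b\})
\end{equation}
is the smaller root of $(a-\gamma)(b-\gamma)=c\gamma$. Thus
\begin{equation}\label{eq:easy}
\rho_\star\ge1-\gamma_1>\max\{p,q\},\qquad\rho_\star^2\ge pq+c .
\end{equation}

\begin{lemma}\label{lem:quadratic}
For all $\alpha,\beta>0$, some quadratic problem in $\mathcal P$ with $m=n=2$ has a trajectory with $\Delta_k=\rho_\star^k\Delta_0$ and $\Delta_0>0$. In particular, $\rwc\ge\rho_\star$. This problem lies in $\mathcal P_0$ if $H_\omega\ge\mu_f+C$.
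\end{lemma}
\begin{proof}
A maximizer $z_0$ in \eqref{eq:rhostar} lies on the boundary of $Z$, and $z_0\ne1$. So $(z_0-p)(z_0-q)=c\zeta(z_0-1)\neq0$ with $|\zeta|=1$. Identify $\mathbb R^2$ with $\mathbb C$, so that $\zeta$ acts as a rotation, and take
\[
g=\tfrac{\mu_g}2|v-J\omega|^2,\qquad f=\tfrac{\mu_f}2|\omega|^2+H_v\,\omega^\top\zeta(v-J\omega).
\]
Then $f_*=\frac{\mu_f}2|\omega|^2$ and $\tilde\nabla f=\mu_f\omega+H_v\zeta(v-J\omega)$, which proves both membership claims. The sequences $\omega_k=z_0^k$ and $v_k=Jbz_0^k/(z_0-q)$ solve \eqref{eq:alg}.
\end{proof}

To compute $\rho_\star$, we use the following notation for a given $\rho$:
\[
s=\rho^2,\qquad\gamma=1-\rho,\qquad\delta=1-\rho^2,\qquad A=a(a-\delta),\qquad B=b(b-\delta).
\]
On $|z|=\rho$, the quantity $Y=|z-1|^2$ ranges over $[\gamma^2,(1+\rho)^2]$, and
\begin{equation}\label{eq:circle}
z+\bar z=1+s-Y,\qquad|z-p|^2=pY+A,\qquad R:=|z-q|^2=qY+B .
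\end{equation}

\begin{lemma}\label{lem:theta}
Let $a,b\le1/8$ and $\max\{p,q\}<\rho\le1$. Define
\[
(Y_*,\theta(\rho))=
\begin{cases}
\big(\gamma^2,\ (\rho-p)(\rho-q)/\gamma\big)&\text{if }AB\le pq\gamma^4,\\[2pt]
\big(\sqrt{AB/(pq)},\ \sqrt{qA}+\sqrt{pB}\big)&\text{otherwise.}
\end{cases}
\]
Then $\rho_\star<\rho$ if and only if $c<\theta(\rho)$. Moreover, $Y_*\le ab/\sqrt{pq}$, $\theta(\rho)\le\theta(1)=a\sqrt q+b\sqrt p$, and
\begin{equation}\label{eq:slack}
(pY+A)R-\theta(\rho)^2Y\ge pq(Y-Y_*)^2\qquad\text{on }|z|=\rho .
\end{equation}
\end{lemma}
\begin{proof}
Taking $z=\rho$ in \eqref{eq:circle} gives $A>-p\gamma^2$ and $B>-q\gamma^2$. So in the second case $0<A\le a^2$ and $0<B\le b^2$. Together with $\gamma^2<ab$, this gives $Y_*\le ab/\sqrt{pq}<1$. The function
\[
\Gamma(Y)=\frac{(pY+A)(qY+B)}Y=pqY+\frac{AB}Y+pB+qA
\]
is therefore minimized over the circle at $Y_*$, with value $\theta(\rho)^2$. The left side of \eqref{eq:slack} equals $(Y-Y_*)(pqY-AB/Y_*)$. In the second case this is $pq(Y-Y_*)^2$. In the first case it is at least that, because $Y\ge Y_*$ and $AB\le pqY_*^2$.

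By the maximum modulus principle, $1/\theta(\rho)$ is the maximum of $|z-1|/(|z-p||z-q|)$ over $|z|\ge\rho$. This proves the equivalence and the monotonicity of $\theta$.
\end{proof}

\subsection{Gain of the Nonlinear Components}\label{sec:gain}
We assume \eqref{eq:standing} and treat the two levels in turn. The first lemma follows from the weighted off-by-one constraint of \citet{lessard2016}, which we rederive.

\begin{lemma}\label{lem:upper}
Let $\lambda>0$ satisfy $\lambda\ge\alpha(L_f-\mu_f)$, and let $\Pi=h_0+h(1-\bar z)$ with $h_0,h\ge0$. If $\omega,d\in\ell_\rho$ satisfy the first equation in \eqref{eq:plant}, then
\begin{equation}\label{eq:U}
\|d\|^2\ge\ip{\omega}{U\omega},\qquad U=|z-p|^2-\frac{\lambda|z-p-\Pi|^2}{\lambda+2\re\Pi}.
\end{equation}
For $h_0=0$ and $h=(\rho-p)/\gamma$, and with $t=Y-\gamma^2$,
\begin{equation}\label{eq:Ureal}
U=h^2\gamma^2+pt-\lambda t\,\frac{(1-h)^2\rho+ht}{\lambda+2h\gamma+ht}.
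\end{equation}
\end{lemma}
\begin{proof}
The function $\psi=\alpha(f_*-f_*(0))-\frac a2|\cdot|^2$ is convex and $\lambda$-smooth, with minimum $\psi(0)=0$. Put $u_k=\nabla\psi(\omega_k)$, $\xi_k=\omega_k-u_k/\lambda$ and $\phi_k=\psi(\omega_k)-|u_k|^2/(2\lambda)$. By \eqref{eq:interp},
\[
u_k^\top\xi_k\ge\phi_k\ge0,\qquad u_k^\top(\xi_k-\xi_{k-1})\ge\phi_k-\phi_{k-1}.
\]
Hence $u_k^\top(\xi_k-s\xi_{k-1})\ge\phi_k-s\phi_{k-1}$. With weights $s^{-k}$, the right side sums to zero. It follows that $\ip{u}{\Pi\xi}\ge0$. Since $d=(z-p)\omega+u$, subtracting $2\ip{u}{\Pi\xi}$ from $\|d\|^2$ yields
\[
\|d\|^2\ge\|(z-p)\omega\|^2+2\ip{u}{(z-p-\Pi)\omega}+\ip{u}{(1+2\re\Pi/\lambda)u}.
\]
Minimizing pointwise over $\hat u$ proves \eqref{eq:U}.

For the special choice, $z-p-\Pi=(z-\rho)+h(\bar z-\rho)$. Since $t=2(\rho-\re z)$ and $|z-\rho|^2=\rho t$, its squared modulus is $(1-h)^2\rho t+ht^2$. Also $2\re\Pi=h(2\gamma+t)$ and $|z-p|^2=h^2\gamma^2+pt$. This gives \eqref{eq:Ureal}.
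\end{proof}

For the quadratic lower level in Lemma~\ref{lem:quadratic}, we have $\|e\|^2=J^2\ip{\omega}{(Y/R)\omega}$. The next lemma is the central estimate. It gives the same bound for every lower level, up to a term that vanishes to second order at a frequency of our choice.

\begin{lemma}\label{lem:lower}
Let $\beta\le1/(L_g+7\mu_g)$, $\delta\le b/4$, $0\le D\le b/4$ and $\eta=1/10$. Every response satisfies
\[
\|e\|^2\le J^2\ip{\omega}{W\omega},\qquad W=\frac{Y+\eta(R-D)^2}R .
\]
\end{lemma}
\begin{proof}
Write $y_k=v_*(\omega_k)$, $\psi_k=\psi_{\omega_k}$, $r_k=\nabla\psi_k(v_k)$ and $M=(z-1)/(z-q)$. Then $|M|^2=Y/R$. The lower-level update reads $(z-1)v=-b(e+r)$, so
\begin{equation}\label{eq:er}
e=-My-\frac b{z-q}\,r,\qquad e+r=-M(y-r).
\end{equation}
Put $\Lambda=s-q^2=2b-b^2-\delta$. The hypotheses imply $s>q$ and
\begin{equation}\label{eq:numbers}
b\le\tfrac18,\qquad B\ge\tfrac34b^2,\qquad\Lambda\ge\tfrac{13}8b,\qquad\frac B\Lambda\ge b\,\frac{b-\delta}{2b-\delta}\ge\tfrac37b .
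\end{equation}

\emph{Step 1: summing over pairs of times.} The Poisson kernel expansion on $|z|=\rho$ is
\[
\frac\Lambda R=1+\sum_{j\ge1}(q/s)^j(z^j+\bar z^j)=\frac\Lambda B-\sum_{j\ge1}(q/s)^j|1-z^j|^2 .
\]
Using $qY/R=1-B/R$, we obtain
\[
\frac YR=\frac B{q\Lambda}\sum_{j\ge1}(q/s)^j|1-z^j|^2,\qquad
W=(1-\nu)\frac YR+\eta qY+\eta\frac{(D-B)^2}B,
\]
where $\nu=\eta qD^2/B\le1/120$. Thus $W=w_\infty+\sum_{j\ge1}w_j|1-z^j|^2$ with nonnegative summable weights, and $w_1=(1-\nu)B/(s\Lambda)+\eta q$.

Set $w_{-j}=s^jw_j$, $I=(\mathbb Z\setminus\{0\})\cup\{\infty\}$ and $y_{k+\infty}=0$. Since $|1-z^j|^2=(1-z^j)+s^j(1-z^{-j})$,
\[
(Wy)_k=\sum_{j\in I}w_j(y_k-y_{k+j}).
\]
Apply Lemma~\ref{lem:pair} to $(\omega_k,\omega_{k+j})$ with weight $s^{-k}w_j$ for $j\ge1$, and to $(\omega_k,0)$ with weight $s^{-k}w_\infty$. In the latter, discard the nonnegative term belonging to the parameter $0$. Summation gives
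\begin{equation}\label{eq:summed}
J^2\ip{\omega}{W\omega}\ge\ip{y}{Wy}+2\sum_ks^{-k}\sum_{j\in I}w_j\psi_k(y_{k+j}).
\end{equation}

\emph{Step 2: reducing two weights.} The weights sum to more than one, which is too much for the final step. We therefore lower those of the two neighboring times. Let $\sigma=\eta(1+3b)<1/7$, and define
\[
\pi_1=w_1-\sigma q,\qquad\pi_{-1}=s(w_1-\sigma),\qquad\pi_j=w_j\ \text{ for all other }j\in I.
\]
By \eqref{eq:numbers}, $w_1-\sigma\ge(\frac{119}{120}\cdot\frac37-\frac25)b>0$. Hence $0\le\pi_j\le w_j$. The identity $q(1-z)+s(1-z^{-1})=(z-1)(\bar z-q)=RM$ shows that
\[
\sum_{j\in I}\pi_j(y_k-y_{k+j})=\big((W-\sigma RM)y\big)_k .
\]
The sum of the $w_j$ is the mean of $W$ over the circle. The means of $R$, $1/R$ and $Y/R$ are $s+q^2$, $1/\Lambda$ and $1+b^2/\Lambda$. Consequently,
\[
\sum_{j\in I}\pi_j-(1-\sigma D)=b\Big(\frac b\Lambda-\eta(4q+3s)\Big)-\eta D\Big(1-3b-\frac D\Lambda\Big)\le0 .
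\]
Here we used $b/\Lambda\le8/13<0.64\le\eta(4q+3s)$ and $3b+D/\Lambda\le3/8+2/13<1$.

Let $\chi_k=r_k^\top e_k-\psi_k(v_k)$. Convexity gives $\psi_k(x)\ge r_k^\top(x-y_k)-\chi_k$ for every $x$. Taking $x=y_k$ shows that $\chi_k\ge0$. Next, put $S_0=b(1+8b)$. Since $\kappa-1\le1/b-8\le1/S_0$, inequality \eqref{eq:interp} gives $2\chi_k\le2r_k^\top e_k-S_0|r_k|^2$. As $\psi_k\ge0$, we may replace $w_j$ by $\pi_j$ in the double sum in \eqref{eq:summed}. Inserting the preceding bounds yields
\begin{equation}\label{eq:linearized}
J^2\ip{\omega}{W\omega}\ge\ip{y}{Wy}-2\ip{r}{(W-\sigma RM)y}-(1-\sigma D)\big(2\ip{r}{e}-S_0\|r\|^2\big).
\end{equation}

\emph{Step 3: a pointwise inequality.} Let $E=(R-D)/(z-q)$, so that $W=|M|^2+\eta|E|^2$ and $(R-D)M=(z-1)E$. By \eqref{eq:er},
\begin{gather*}
\|e\|^2+2\ip{r}{e}=\|M(y-r)\|^2-\|r\|^2,\\
\ip{r}{e}=-\ip{r}{My}-\Big\langle r,\Big(\re\frac b{z-q}\Big)r\Big\rangle .
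\end{gather*}
Substituting these into \eqref{eq:linearized} gives
\begin{equation}\label{eq:form}
J^2\ip{\omega}{W\omega}-\|e\|^2\ge\eta\|Ey\|^2-2\ip{r}{XEy}+\ip{r}{Nr},
\end{equation}
where
\begin{align*}
X&=\eta\bar E-\sigma(z-1)=\eta\Big(b(4-3z)-\frac D{\bar z-q}\Big),\\
N&=1-|M|^2+(1-\sigma D)S_0-2\sigma D\re\frac b{z-q}.
\end{align*}
We have $1-|M|^2=-b-b^2/q+B/(qR)$ and $\re\frac1{z-q}\le b/R$. Therefore
\[
N\ge b^2\Big(8-\frac87-\frac1{14}\Big)+\frac{B-2\sigma Db^2}R\ge b^2\Big(6+\frac1{2R}\Big).
\]
By the Cauchy--Schwarz inequality,
\[
|X|^2\le\eta^2b^2\Big(7+\frac1{4\sqrt R}\Big)^2\le\eta^2\Big(\frac{49}6+\frac18\Big)b^2\Big(6+\frac1{2R}\Big)\le\eta N .
\]
So the right side of \eqref{eq:form} is nonnegative.
\end{proof}

We now combine the two levels. Put $h_f=(\rho-p)/\gamma$ and $h_g=(\rho-q)/\gamma$, and define
\[
\varepsilon=\max\{a/4,\ b^2/(pq)\}\qquad\text{when }a,b\le1/8 .
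\]
Note that $\varepsilon\le1/32$.

\begin{lemma}\label{lem:gain}
Assume \eqref{eq:standing}. Every response satisfies $\theta\|e\|\le J\|d\|$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\theta=(\rho-p)(\rho-q)/\gamma$, and either $h_f^2<1-\alpha L_f$ or $h_g^2<1-\beta L_g$.
\item[(ii)] $\theta=\theta(\rho)$, $\delta\le b/4$, $\delta\notin((1-\varepsilon)a,\,a)$, and
\begin{equation}\label{eq:box}
\alpha\le\frac1{L_f+7\mu_f},\qquad\beta\le\frac1{L_g+7\mu_g}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose $h_f^2<1-\alpha L_f$. In \eqref{eq:Ureal}, take $h=h_f$ and $\lambda=p-h^2>\alpha(L_f-\mu_f)$. Since $p=\rho-h\gamma$,
\[
\lambda+2h\gamma-(1-h)^2\rho=h(1-h)(1+\rho)\ge0 .
\]
Thus $U\ge h^2\gamma^2+(p-\lambda)t=h^2Y$, that is, $h_f\|(z-1)\omega\|\le\|d\|$. Also, \eqref{eq:contract} gives $(\rho-q)\|e\|\le J\|(z-1)\omega\|$. The claim follows.

Suppose instead that $h_g^2<1-\beta L_g$. We may write $v_{k+1}=v_k-\beta\nabla_vg(0,v_k)+d'_k$ with $|d'_k|\le bJ|\omega_k|$. The same argument, with $g(0,\cdot)$ in place of $f_*$, gives $h_g\|(z-1)v\|\le bJ\|\omega\|$. Strong convexity gives $|v_{k+1}-v_k|\ge b|e_k|$, and \eqref{eq:contract} gives $(\rho-p)\|\omega\|\le\|d\|$. These three bounds prove the claim.

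(ii) Here $a,b\le1/8$. Take $D=qY_*+B$. By Lemma~\ref{lem:theta}, $\theta\le1/4$ and
\[
D/b\le b+a\sqrt{q/p}\le b+\sqrt{(1-b)/56}\le1/4 .
\]
The last step holds because $b+\sqrt{(1-b)/56}$ increases on $[0,1/8]$. So Lemma~\ref{lem:lower} applies, with $W=(Y+\eta q^2(Y-Y_*)^2)/R$. We use Lemma~\ref{lem:upper} with $\lambda=p$. It suffices to choose $\Pi$ so that $U\ge\theta^2W$ on the circle.

\emph{Case 1: $\delta\le(1-\varepsilon)a$.} Then $\rho\ge1-a/2$, so $\gamma^2\le a^2/4\le a-\delta$. Also $AB/(pq)\le\varepsilon a(a-\delta)\le(a-\delta)^2$. Hence $h_0=a-\delta-Y_*$ is nonnegative. With this $h_0$ and $h=1$, \eqref{eq:circle} gives $z-p-\Pi=Y_*-Y$ and $2\re\Pi\ge Y$. By \eqref{eq:U} and \eqref{eq:slack},
\[
U-\theta^2W\ge p(Y-Y_*)^2\Big(\frac{1-\eta q\theta^2/p}{Y+B/q}-\frac1{Y+p}\Big).
\]
We have $\eta q\theta^2/p\le1/140$ and $Y+p\le5$. The last factor is nonnegative because $p-5/140\ge1/56\ge B/q$.

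\emph{Case 2: $\delta\ge a$.} Now $A\le0<B$, so $Y_*=\gamma^2$, $D=(\rho-q)^2$ and $\theta^2=h^2D$ with $h=h_f$. Since $p\ge\rho^2$, we have $h\le\rho$. Formula \eqref{eq:Ureal} gives
\[
\frac U{h^2}=\gamma^2+t\,\frac{p(\gamma+(2-h)\rho)}{h(\rho+h\gamma+ht)}
\ge\gamma^2+t\,\frac{1+\gamma-\gamma^2}{1+\gamma+t}\ge\gamma^2+t\,\frac{1-\gamma^2}{1+t}.
\]
On the other hand, $R=D+qt$ and
\[
\frac{\theta^2W}{h^2}=\gamma^2+t\,\frac{B+\eta q^2Dt}{D+qt}.
\]
The comparison reduces to the sign of
\[
(1-\gamma^2)(D+qt)-(1+t)(B+\eta q^2Dt)=\gamma^2(q-D)+t\big[(1-\gamma^2)q-B-\eta q^2D(1+t)\big].
\]
This is nonnegative because $B\le D\le1/32$, $\gamma\le1/8$, $q\ge7/8$ and $0\le t\le4$.
\end{proof}

\subsection{Putting Things Together}\label{sec:together}
We first treat step sizes for which the slowest trajectory does not rotate.

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{as:lower}--\ref{as:cross}, suppose that either
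\begin{equation}\label{eq:S1}
\beta\le\frac2{L_g+\mu_g},\qquad\alpha\Big(L_f+\frac{C+\mu_f}{\beta\mu_g}\Big)\le1,
\end{equation}
or
\begin{equation}\label{eq:S2}
\alpha\le\frac1{2L_f},\qquad\beta\le\frac1{2L_g},\qquad4\alpha C\le\max\{\alpha\mu_f,\beta\mu_g\}.
\end{equation}
Then \eqref{eq:alg} converges linearly from every initial point. With $a=\alpha\mu_f$, $b=\beta\mu_g$ and $c=\alpha C$, its worst-case rate is exactly
\[
\rwc=\rho_\star=1-\frac{a+b+c-\sqrt{(a+b+c)^2-4ab}}2 .
\]
\end{theorem}
\begin{proof}
Both conditions imply the step-size bounds in \eqref{eq:standing}. We check that one of the strict inequalities in Lemma~\ref{lem:gain}(i) holds at $\rho=1-\gamma_1$. Under \eqref{eq:S1}, $a+c<b$, and so
\begin{equation}\label{eq:hf}
h_f=\frac c{b-\gamma_1}<\frac c{b-a}\le\frac{a+c}b\le1-\alpha L_f<1 .
\end{equation}
This gives $h_f^2<1-\alpha L_f$.

Under \eqref{eq:S2}, use $a=\gamma_1(1+h_f)$, $b=\gamma_1(1+h_g)$ and $c=\gamma_1h_fh_g$. If both $h_f^2$ and $h_g^2$ were at least $1/2$, then both $c/a$ and $c/b$ would be at least $1/(2+\sqrt2)>1/4$. So one of $h_f^2,h_g^2$ is below $1/2$, as required.

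The strict inequality persists for $\rho$ slightly above $1-\gamma_1$, and there $(\rho-p)(\rho-q)/\gamma>c$. Lemmas~\ref{lem:smallgain} and~\ref{lem:gain} give $\rwc\le1-\gamma_1$. Lemma~\ref{lem:quadratic} and \eqref{eq:easy} give $\rwc\ge\rho_\star\ge1-\gamma_1$.
\end{proof}

\begin{remark}
Theorem~3 of \citet{li2024} requires
\[
\alpha<\frac{\mu_f}{8(H_\omega^2+2C^2)},\qquad\beta<\frac{\mu_g}{8L_g^2},\qquad c^2<\frac2{81}ab^2 .
\]
With $L_f=H_\omega+C$, these imply \eqref{eq:S2}. Theorem~\ref{thm:rate} thus covers all of their step sizes. Their rate bound has $1-\rho^2\le\min\{3a/4,b/2\}$, so its time constant is at least of order $H_\omega^2/\mu_f^2+\kappa^2+\kappa^4Q^2$.
\end{remark}

Closer to the stability boundary, the slowest trajectory is a spiral. This is where Lemma~\ref{lem:lower} is needed.

\begin{theorem}\label{thm:region}
Under Assumptions~\ref{as:lower}--\ref{as:cross}, let $\alpha\le1/(L_f+7\mu_f)$ and $\beta\le1/(L_g+7\mu_g)$.
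\begin{enumerate}
\item[(a)] Algorithm \eqref{eq:alg} converges to the solution for every problem in $\mathcal P$ and every initial point if and only if
\begin{equation}\label{eq:region}
\alpha C<\alpha\mu_f\sqrt{1-\beta\mu_g}+\beta\mu_g\sqrt{1-\alpha\mu_f}.
\end{equation}
In that case $\rwc<1$.
\item[(b)] Suppose that \eqref{eq:region} holds and that $1-\rho_\star^2\le b/4$; the latter is automatic if $C\ge7\mu_f$. Then
\[
\rwc=\rho_\star\qquad\text{whenever}\quad1-\rho_\star^2\notin\big((1-\varepsilon)a,\ a\big].
\]
In the remaining window, $(1-\varepsilon)a\le1-\rwc^2\le1-\rho_\star^2\le a$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:theta}, \eqref{eq:region} is equivalent to $\rho_\star<1$. If it fails, Lemma~\ref{lem:quadratic} provides a trajectory that does not tend to the solution. If it holds, choose $\rho\in(\rho_\star,1)$ with $\delta\le\min\{b/4,(1-\varepsilon)a\}$. Then $\theta(\rho)>c$, and Lemmas~\ref{lem:smallgain} and~\ref{lem:gain}(ii) give $\rwc\le\rho$.

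(b) Write $\delta_\star=1-\rho_\star^2$. If $C\ge7\mu_f$, then \eqref{eq:easy} gives $\delta_\star\le2a$ and $\delta_\star\le a+b-c\le b-6a$. Adding three times the first bound to the second gives $4\delta_\star\le b$.

If $\delta_\star$ is outside the window, every $\rho$ slightly above $\rho_\star$ satisfies the conditions of Lemma~\ref{lem:gain}(ii), and $\theta(\rho)>c$. Hence $\rwc\le\rho_\star$. If $\delta_\star$ is inside the window, the same argument applies to $\rho=\sqrt{1-(1-\varepsilon)a}>\rho_\star$. In both cases, Lemma~\ref{lem:quadratic} gives $\rwc\ge\rho_\star$.
\end{proof}

By Lemma~\ref{lem:theta}, the rate $\rho_\star$ in part (b) solves the scalar equation $\theta(\rho)=c$. By Lemma~\ref{lem:quadratic}, both theorems remain exact on the smaller class $\mathcal P_0$ when $H_\omega\ge\mu_f+C$.

Finally, we optimize over the step sizes. Let $T(\mathcal P)$ be the infimum of $1/(1-\rwc)$ over all $\alpha,\beta>0$ with $\rwc<1$. Define $T(\mathcal P_0)$ in the same way from the worst-case rate on $\mathcal P_0$.

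\begin{corollary}\label{cor:best}
We have
\[
\max\Big\{\frac{L_f}{2\mu_f},\ \frac\kappa2,\ \kappa\Big(Q-\frac12\Big)\Big\}\le T(\mathcal P)\le\frac{2L_f}{\mu_f}+(\kappa+1)(Q+1).
\]
In particular, $T(\mathcal P)=(1+o(1))\kappa C/\mu_f$ as $\kappa,Q\to\infty$ with $L_f=o(\kappa C)$. If $\kappa\ge2$ and $H_\omega\ge\mu_f$, then $T(\mathcal P_0)=\Theta(H_\omega/\mu_f+\kappa+\kappa Q)$, with absolute constants.
\end{corollary}
\begin{proof}
Take equality in both parts of \eqref{eq:S1}. By \eqref{eq:hf}, $\gamma_1=a/(1+h_f)>a/2$. Since $2/a=2L_f/\mu_f+(\kappa+1)(Q+1)$, the upper bound follows.

Conversely, let $\rwc<1$. The scalar problem $f=L_f\omega^2/2$, $g=L_gv^2/2$ forces $a<2\mu_f/L_f$ and $b<2/\kappa$. Lemma~\ref{lem:quadratic} and \eqref{eq:easy} give $1-\rwc\le\gamma_1<\min\{a,b\}$, which proves the first two lower bounds. They also give $pq+c<1$, so $1/a>(Q-1)/b$. From $ab=\gamma_1(a+b+c-\gamma_1)\ge\gamma_1(b+c)$ we get
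\[
1/\gamma_1\ge1/a+Q/b>(2Q-1)/b .
\]
This proves the third.

For $\mathcal P_0$, the upper bound follows from Remark~\ref{rem:class}. The scalar problem with $H_\omega$ in place of $L_f$ forces $a<2\mu_f/H_\omega$ and $b<2/\kappa$. Now take $\omega\in\mathbb R$, $v=(v',v'')\in\mathbb R^2$ and
\[
g=\tfrac{\mu_g}2\big(v'-\tfrac J3\omega\big)^2+\mu_g\big(v''-\tfrac J3\omega\big)^2,\qquad
f=\tfrac{\mu_f}2\omega^2+\tfrac{H_v}2\,\omega(v''-v').
\]
Here $f_*=\mu_f\omega^2/2$ and $\tilde\nabla f=\mu_f\omega+\frac{H_v}2(v''-v')$, so the problem lies in $\mathcal P_0$. The equation
\[
(a-\gamma)(b-\gamma)(2b-\gamma)=bc\gamma/6
\]
has a root $\gamma\in(0,\min\{a,b\})$, and this root satisfies $\gamma\le12b/Q$. The sequences
\[
\omega_k=(1-\gamma)^k,\qquad v_k=\frac J3\Big(\frac b{b-\gamma},\frac{2b}{2b-\gamma}\Big)\omega_k
\]
solve \eqref{eq:alg}. Hence $T(\mathcal P_0)\ge\max\{H_\omega/(2\mu_f),\ \kappa/2,\ \kappa Q/24\}$.
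\end{proof}

\begin{remark}
A rate of the optimal order comes with a polynomial prefactor. Take $\beta=2/(L_g+\mu_g)$, let $\alpha$ be half the largest value allowed by \eqref{eq:S1}, and put $\rho=1-3a/5$. Then $h_f=2/3$, so Lemma~\ref{lem:gain}(i) applies with $\theta=\frac23(b-\frac35a)\ge c+b/6$. Lemma~\ref{lem:smallgain} gives
\[
\Delta_k\le\big(2+5(\kappa+1)(1+5Q)\big)\big(1-\tfrac35\alpha\mu_f\big)^k\Delta_0 .
\]
\end{remark}

\section{Conclusion}
We determined when the single-loop algorithm converges on all SC-SC problems, for step sizes in the range \eqref{eq:box}. We also found its exact worst-case rate in the regimes of Theorems~\ref{thm:rate} and~\ref{thm:region}, and the order of its best time constant over all constant step sizes. The small-gain argument is sharp because the nonlinear plant has no larger gain than its quadratic instances.

Some cases remain open. Beyond what Theorem~\ref{thm:rate} covers, we have not identified the exact rate in the window of Theorem~\ref{thm:region}(b), when $1-\rho_\star^2>b/4$, or outside \eqref{eq:box}. On $\mathcal P_0$ with $H_\omega<\mu_f+C$, our convergence guarantees hold, but sharpness is proved only in the order sense of Corollary~\ref{cor:best}.

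\end{document}
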